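# A FIXED AUDIT RULE IS NEARLY MINIMAX FOR MONITORING AND ADAPTING DECISIONS UNDER REACTIVE DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator who sees true costs only through occasional audits must notice when a deployed decision rule can be improved, and then collect the improvement. We bound what any audit policy can achieve on these two tasks, including policies that select features and respond to earlier outcomes. The setting has an arbitrary finite policy class $\Pi$, i.i.d. features from a known law, and bounded costs whose law may change every round in response to past audits. Both tasks are governed by one number $\mathcal W_B$, the smallest Gaussian width of the class over fixed audit designs of rate $B$. For horizons $T$ and inverse gaps $1/\Delta$ above a polynomial threshold, every operator has worst-case detection delay $\Omega(\mathcal W_B^2/(\ell\Delta^2))$ and worst-case regret $\Omega(\mathcal W_B\sqrt{T/\ell})$. Here $\ell$ is of order $\log\log|\Pi|$ plus the logarithm of the inverse diameter of the class. A fixed design attains both rates without the factor $\ell$, apart from an additive confidence term in the delay. Among outcome-oblivious audit policies, the minimax regret is exactly $(1+o(1))\mathcal W_B\sqrt T$. Examples show that the factor $\ell$ is necessary for regret and that the delay bound requires drift that reacts to audits.

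## 1 INTRODUCTION

Routing, allocation and selection systems often feed a trained predictor into an optimizer and are judged by the cost of the resulting decisions (Elmachtoub & Grigas, 2022). Once such a system is running, features are free but true costs must be bought by auditing. The operator therefore has to decide where to look. It is natural to expect a large benefit from following up on suspicious outcomes, and to expect that noticing a problem takes far fewer labels than repairing it.

We examine both expectations when the cost law keeps moving. The target is the gain available from replacing the incumbent by another member of a policy class. The drift may depend on the audit record, as it can when audited parties respond to inspection or when audits lead to interventions.

Our starting point is the E-REACT framework of Anonymous (2027). That work monitors one regret statistic under a null that conditions on the whole deployment history. It proves a budget–delay bound for outcome-oblivious audits, and it shows that uniform auditing minimizes a worst-case second moment among static samplers. Cao (2026) treats adaptive label purchases when the post-change law is specified. Zheng et al. (2026) test the incumbent's optimality gap, and Balachandran (2026) bounds the labels needed to compare two given models. For adversarial outcomes, Cesa-Bianchi et al. (2005) obtain regret of order $\sqrt{T\log|\Pi|/B}$, which is tight for the worst class. Rakhlin et al. (2011) give class-dependent bounds for i.i.d. features and adversarial labels when every label is seen. With i.i.d. outcomes, designs that minimize a Gaussian width underlie the algorithms of Katz-Samuels et al. (2020; 2021).

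In stationary problems, both expectations can be correct. Adaptive sampling can beat every fixed design by a polynomial factor (Maiti et al., 2026). Testing for a good model can also be much cheaper than learning one (Balcan et al., 2012; Kong & Valiant, 2018; see also Bastani et al., 2026). We know of no lower bound under drift that is nearly tight for each class and feature law and covers all adaptive audit policies. We prove one, and it shows that reactive drift reduces both advantages to a logarithm.

**Contributions.** All statements concern a finite class, a known feature law, normalized costs, and polynomially large $T$ or $1/\Delta$, as specified in Section 2.

**(i) A lower bound for every audit policy.** Against any operator, we construct streams on which one fixed policy beats the incumbent by $\Delta$ in every round. Their mixture produces a record that resembles pure noise for order $\mathcal W_B^2/(\ell\Delta^2)$ rounds. The same construction forces regret of order $\mathcal W_B\sqrt{T/\ell}$.

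**(ii) A matching fixed design.** One design, computed without labels, serves both monitoring and adaptation. Its regret constant is optimal among outcome-oblivious policies. A guarded version keeps the expected harm relative to the frozen model below the cost of one round, at every stopping time.

**(iii) The limits of the result.** For some classes, adaptive auditing gains the full factor $\sqrt\ell$ in regret. For others, detection becomes polynomially faster if the post-onset stream is i.i.d. Uniform auditing can be polynomially worse than the optimal fixed design.

## 2 DEPLOYMENT FRAMEWORK

**Decisions and gains.** Features $x_t$ are drawn independently of the past from a known law $\mu$ on $\mathcal X$. The class $\Pi$ is a finite set of measurable policies $\pi:\mathcal X\to\mathbb R^d$ containing the incumbent $f$. In decision-focused learning, a policy is a predictor followed by the solver. We scale decisions so that $\|\pi(x)-\pi'(x)\|_1\le1$.

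A *stream* draws the cost $c_t$ from a kernel given $x_t$. The kernel may depend on everything that happened before round $t$, including the audits. We call this *reactive drift*. Costs satisfy
$$\|c_t\|_\infty\le1,\qquad \mathbb E[c_tc_t^\top\mid \text{past},x_t]\preceq I .$$
For two actions, one takes $d=1$ and lets $c_t$ be the cost difference, so the second condition is automatic. In general, it holds for bounded costs after rescaling. The gain of $\pi$ in round $t$ is
$$\gamma_t(\pi)=\mathbb E\big[c_t^\top(f(x_t)-\pi(x_t))\mid\text{past}\big].$$

**Audits and information order.** The record $\mathcal F_{t-1}$ contains past features, audit indicators, audited costs and the operator's randomization. From it, the operator chooses a function $p_t:\mathcal X\to[0,1]$ and a distribution from which the deployed policy $\pi_t\in\Pi$ is freshly drawn. The audit indicator $A_t$ is Bernoulli with mean $p_t(x_t)$ and is conditionally independent of $c_t$. The cost is revealed when $A_t=1$. The budget is $\mathbb E\sum_{t\le T}A_t\le BT$, where $0<B\le1$. An audit policy is *outcome-oblivious* if $p_1,\dots,p_T$ are deterministic functions.

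**Alarm and adaptation.** A stream is *null* if $\gamma_t(\pi)\le0$ for all $t$ and $\pi$. It is *$\Delta$-improvable after $\nu$* if one fixed $\pi\in\Pi$ has $\gamma_t(\pi)\ge\Delta$ almost surely for all $t>\nu$. An alarm is a stopping time $\tau$ of the record. Adaptation is measured by
$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t\le T}\big(\gamma_t(\pi)-\gamma_t(\pi_t)\big).$$
The *fair stream* $\mathbb P_\circ$ is the null stream whose costs are i.i.d. uniform on $\{\pm1\}^d$.

**Design width.** Let $\Phi(x)$ be the $|\Pi|\times d$ matrix with rows $\Phi_\pi(x)=(f(x)-\pi(x))^\top$. For a bounded weight $a\ge0$, define a Gaussian vector in $\mathbb R^\Pi$ and its width by
$$G[a]\sim N\Big(0,\int a\,\Phi\Phi^\top d\mu\Big),\qquad w(a)=\mathbb E\max_\pi G[a]_\pi .$$
A *design* is a function $p:\mathcal X\to(0,1]$ bounded away from zero. Set
$$\mathcal W_B=\inf\Big\{w(1/p):\int p\,d\mu\le B\Big\},\qquad \sigma_p^2=\max_\pi\int\frac{\|\Phi_\pi\|_2^2}{p}\,d\mu .$$
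Finally, let
$$H=1+\log|\Pi|,\qquad \rho=\max_\pi\int\|\Phi_\pi\|_2\,d\mu,\qquad \ell=\log(2H/\rho),$$
and assume $\rho>0$. Fix an accuracy $\delta\in(0,1/2]$. We call a number *large* if it is at least $(2H/(\rho B\delta))^{C}$, for a sufficiently big universal constant $C$.

## 3 MONITORING AND ADAPTATION

### 3.1 Guarantees of a Fixed Design

Choose a design with $\int p\,d\mu\le B$, $p\ge\delta B$ and $w(1/p)\le(1+\delta)\mathcal W_B$. One is obtained by mixing a nearly optimal design with the constant $B$, because $(1-\delta)^{-1/2}<1+\delta$.

**Theorem 1 (Fixed design).** *Audit with $p_t=p$ in every round.*

*(i) Monitoring. Let $1/\Delta$ be large, let $\alpha\in(0,1)$, and put*
$$n=\Big\lceil 50\,\frac{w(1/p)^2+\sigma_p^2\log(T/\alpha)}{\Delta^2}\Big\rceil .$$
*There is an alarm with $\mathbb P(\tau\le T)\le\alpha$ on every null stream. It satisfies $\mathbb P(\tau\le\nu+2n)\ge1-\alpha$ on every stream that is $\Delta$-improvable after $\nu\le T-2n$.*

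*(ii) Adaptation. If $T$ is large, there is a deployment rule with $\mathrm{Reg}_T\le(1+3\delta)\mathcal W_B\sqrt T$ on every stream.*

*(iii) Guarded adaptation. If $T$ is large, there is a deployment rule such that, on every stream and for every stopping time $\tau\le T$,*
$$\mathrm{Reg}_T\le(1+3\delta)\mathcal W_B\sqrt T+3\sigma_p\sqrt{T\log T},\qquad \mathbb E\sum_{t\le\tau}\gamma_t(\pi_t)\ge-1 .$$

The monitor thresholds the largest inverse-propensity estimate of gain in each block of $n$ rounds. The deployment rule follows the gradient of a Gaussian-smoothed potential, in the manner of Rakhlin et al. (2012) and Abernethy et al. (2014). The guard gives the incumbent a head start, an idea from Even-Dar et al. (2008) and Kapralov & Panigrahy (2011).

### 3.2 Limits of Adaptive Auditing

The main result says that little more is possible. It imposes the budget and the false-alarm constraint on the fair stream alone.

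**Theorem 2 (Lower bounds for all audit policies).** *There is a universal $c>0$ such that the following holds for every $\Pi$, $f$, $\mu$ and $B$ as in Section 2, and for every operator with $\mathbb E_\circ\sum_{t\le T}A_t\le BT$.*

*(i) Delay. Suppose that $\mathbb P_\circ(\tau\le T)\le\alpha$, that $1/\Delta$ is large, and that*
$$n=\Big\lfloor \frac{c\,\mathcal W_B^2}{\ell\,\Delta^2}\Big\rfloor\le T .$$
*Then some stream is fair up to a time $\nu\le T-n$, is $\Delta$-improvable after $\nu$, and has $\mathbb P(\tau>\nu+n)\ge0.9-\alpha$.*

*(ii) Regret. If $T$ is large, some stream has $\mathrm{Reg}_T\ge c\,\mathcal W_B\sqrt{T/\ell}$.*

*(iii) Outcome-oblivious audits. For these policies, part (i) holds with $\ell$ replaced by $1$. If $T$ is large, some stream has $\mathrm{Reg}_T\ge(1-\delta)\mathcal W_B\sqrt T$.*

Theorems 1(ii) and 2(iii) identify the minimax regret of outcome-oblivious auditing as $(1+o(1))\mathcal W_B\sqrt T$. The theorems also compare detection with repair. Over a horizon of order $\mathcal W_B^2/\Delta^2$, the fixed design collects half of a persistent gain $\Delta$. No monitor can guarantee an alarm more than a factor $O(\ell)$ sooner.

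To prove Theorem 2, we run the operator on pure noise and select the policy that looks best on that noise. Conditioning on the selected policy gives the costs a drift in its favor, while averaging over the selection restores pure noise. This is a discrete form of the Föllmer drift (see Lehec, 2013).

The difficulty is that an adaptive operator can concentrate its audits on the features that determine the winner. We give each feature a quota and withdraw the drift from features that exceed it. We also make the winner depend mostly on hidden noise, whose variance is of order $\ell$ times that of the visible noise. Hypercontractivity then shows that the operator cannot predict which features matter. A separate argument keeps the gain above $\Delta$ in all rounds simultaneously.

**Private randomization.** The hard streams do not need the operator's seed. Replace $p_t$ by its conditional mean given past features, audit indicators and audited costs. For streams that depend only on these variables, the replacement preserves their joint law. The conditional law of the seed given these variables is the same for all such streams. Theorem 2 therefore also covers secret seeds, provided that completed audits are visible.

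## 4 EXAMPLES

We ask whether the design matters, whether the logarithm is needed, and whether the drift must be reactive. Throughout this section, $d=1$ and $f\equiv0$.

**Uniform auditing.** Let $\Pi$ contain all $\{0,1\}$-valued policies on finitely many contexts with masses $\mu_i$. Then $w(1/p)=k_0\sum_i\sqrt{\mu_i/p_i}$, where $k_0$ is the mean positive part of a standard normal variable. Hölder's inequality shows that the best design is $p_i\propto\mu_i^{-1/3}$, whenever this is at most one. In that case,
$$\mathcal W_B^2=\frac{k_0^2}{B}\Big(\sum_i\mu_i^{2/3}\Big)^3,\qquad w(1/B)^2=\frac{k_0^2}{B}\Big(\sum_i\mu_i^{1/2}\Big)^2 .$$
Take $N\ge4$ contexts of mass $N^{-3/2}$, one further context with the remaining mass, and $B\le N^{-1/2}$. The second expression then exceeds the first by a factor of at least $\sqrt N/8$. The proof of Theorem 2(iii), applied to $p_t\equiv B$, shows that uniform auditing does incur regret $(1-\delta)w(1/B)\sqrt T$. This is consistent with the optimality of uniform auditing in Anonymous (2027), which concerns a single statistic.

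**Proposition 1 (The logarithm is attained).** *Let $\mu$ be uniform on $N\ge2$ contexts, let $\Pi$ consist of $f$ and the $N$ singleton indicators, and let $B\le1/N$. Then $\ell\asymp\log N$, and an adaptive operator has $\mathrm{Reg}_T\le C\,\mathcal W_B\sqrt{T/\ell}$ on every stream.*

**Proposition 2 (Stationary alternatives can be easier).** *Let $\mu$ be uniform on $N\ge2$ contexts, let $\Pi=\{0,1\}^N$, and let $B,\Delta\le1/N$. There is a monitor of rate at most $B$ with false-alarm probability at most $\alpha$ over $T$ rounds on every null stream, and with the following property. If the rounds after $\nu$ are i.i.d. from a fixed $\Delta$-improvable law, it alarms by time $\nu+C\log(NT/\alpha)/(B\Delta^2)$ with probability at least $0.95-\alpha$, provided that this time is at most $T$.*

For the class in Proposition 2, Theorem 2 gives a delay of order at least $N/(B\Delta^2\log N)$ under reactive drift. The assumption on the drift therefore cannot be dropped.

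## 5 CONCLUSION

For a finite class and a known feature law, the cost of sparse feedback under reactive drift is set by a design problem that needs no labels. Responding to audited outcomes saves at most a factor $O(\sqrt\ell)$ in worst-case regret, and detection saves at most a factor $O(\ell)$ in time over adaptation. The results are statistical and do not address computation. They leave open the optimal dependence of the delay on $\log(T/\alpha)$, high-probability control of harm, and the corresponding characterization for drift that cannot observe audits.

## REFERENCES

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

Anonymous. Monitoring and adapting deployed decision-focused models with sparse feedback. Submitted to *ICLR*, 2027.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

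V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.

H. Bastani, O. Bastani, and S. Chen. A hierarchy of policy learning problems. arXiv:2607.03385, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Cao. The cost of selective labeling in sequential risk monitoring. arXiv:2611.00576, 2026.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 68, 2022.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

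M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

J. Katz-Samuels, J. Zhang, L. Jain, and K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP, Probabilités et Statistiques*, 49, 2013.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. Preprint, 2026.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

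A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.

M. Zheng, H. Wiberg, and S. Zhu. Deciding when to decide: Testing operational suboptimality under distributional shift. arXiv:2608.29465, 2026.

## A PROOFS

**Standing notation.** On $\mathbb R^\Pi$, $\|\cdot\|$ is the supremum norm. The constants $c$, $C$ and those in $O(\cdot)$ are universal. We write "poly" for a quantity bounded by a fixed power of $2H/(\rho B\delta)$, and $e^{\pm\varepsilon}$ for a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. For $\beta>0$, let
$$\operatorname{lse}(z)=\beta^{-1}\log\sum_\pi e^{\beta z_\pi},\qquad s(z)=\nabla\operatorname{lse}(z).$$
Then $\max z-H/\beta\le\langle s(z),z\rangle\le\max z\le\operatorname{lse}(z)\le\max z+H/\beta$.

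Since $\Phi_f=0$, Cauchy–Schwarz and $k_0\ge1/3$ give, for every design of rate at most $B$,
$$\rho/\sqrt B\le\sigma_p\le3\,w(1/p). \tag{1}$$

### A.1 Auxiliary results

**Fact A.1 (Gaussian estimates; see Boucheron et al., 2013).**

(a) If a centered Gaussian vector $G$ has coordinate variances at most $v$, then $\max G-\mathbb E\max G$ is sub-Gaussian with variance proxy $v$.

(b) The expected maximum of $k$ centered sub-Gaussian variables with proxy $v$ is at most $\sqrt{2v\log k}$. For $k$ centered Gaussian random walks of total variance at most $v$, the expected maximum over all walks and times is at most $C\sqrt{v\log 2k}$.

(c) For jointly Gaussian centered $(Y,G)$ and smooth $\varphi$ with at most exponentially growing gradient, $\mathbb E[Y\varphi(G)]=\operatorname{Cov}(Y,G)\,\mathbb E\nabla\varphi(G)$.

**Fact A.2 (Hypercontractivity; Nelson, 1973).** Let $G,G'$ be i.i.d. centered Gaussian vectors, let $r\in[0,1]$, and let $\varphi$ be bounded. Then
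$$\big\|\mathbb E[\varphi(rG+\sqrt{1-r^2}\,G')\mid G]\big\|_{L^2}\le\|\varphi(G)\|_{L^{1+r^2}} .$$

**Fact A.3 (Tsallis mirror descent; Audibert & Bubeck, 2010; see Orabona, 2019).** Run mirror descent on the $K$-point simplex from the uniform vector, with potential $-2\sum_i\sqrt{a_i}$ and step $\eta$. For nonnegative loss vectors $l_t$ and every $j$, its iterates satisfy
$$\sum_t\langle a_t-e_j,l_t\rangle\le 2\sqrt K/\eta+\eta\sum_{t,i}a_{t,i}^{3/2}\,l_{t,i}^2 .$$

### A.2 Proof of Theorem 1

Write $G=G[1/p]$, $\Sigma=\operatorname{Cov}(G)$, $w=w(1/p)$, $p_0=\delta B$ and $a=1+\delta$. Take $\beta=\delta p_0/(15\sqrt H)$. The estimates $\xi_t=A_t\Phi(x_t)c_t/p(x_t)$ satisfy $\|\xi_t\|\le1/p_0$. Given the past, they have mean $\gamma_t$ and second moment at most $\Sigma$.

**Step 1 (one-step comparison).** Call a convex $C^2$ function $F$ *stable* if $\nabla^2F(z+y)\preceq e^{3\beta\|y\|}\nabla^2F(z)$ for all $y,z$. Gaussian averaging preserves stability. We claim that, if $\|\xi\|\le2/p_0$ and $\mathbb E\xi\xi^\top\preceq\Sigma$, then
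$$\mathbb E\big[F(z+\xi)-\langle\nabla F(z),\xi\rangle\big]\le\mathbb EF(z+aG). \tag{2}$$
Put $Q=\frac12\operatorname{tr}(\Sigma\nabla^2F(z))\ge0$. By Taylor's formula, the left side is at most $F(z)+e^{6\beta/p_0}Q$. Fact A.1(c) and Jensen's inequality give
$$\mathbb EF(z+aG)-F(z)=\frac{a^2}{2}\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\nabla^2F(z+a\sqrt u\,G)\big)\,du\ge a^2e^{-3a\beta\,\mathbb E\|G\|}Q .$$
Since $\mathbb E\|G\|\le\sqrt{2H/p_0}$, we have $6\beta/p_0+3a\beta\,\mathbb E\|G\|\le\delta\le2\log a$. This proves (2).

A shift by $y$ changes each $s_\pi$ by a factor of at most $e^{2\beta\|y\|}$. The same factor therefore bounds the change in every variance under $s$. Hence $\operatorname{lse}$ is stable. So is $F=e^{\lambda\operatorname{lse}}$ for $0<\lambda\le\beta$, because
$$\nabla^2F=\lambda F\big[(\beta-\lambda)(\operatorname{diag}s-ss^\top)+\lambda\operatorname{diag}s\big].$$

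**Step 2 (monitoring).** Let $M=\sum(\xi_t-\gamma_t)$, summed over a block of $n$ rounds. Applying (2) once per round and then Fact A.1(a) gives
$$\mathbb Ee^{\lambda\max M}\le\mathbb Ee^{\lambda\operatorname{lse}(a\sqrt nG)}\le\exp\big(\lambda H/\beta+\lambda a\sqrt n\,w+\lambda^2a^2n\sigma_p^2/2\big).$$
The same bound holds for $-M$. Put $u=\log(T/\alpha)$ and $\lambda=\sqrt{2u}/(a\sigma_p\sqrt n)$. For large $1/\Delta$, (1) ensures $\lambda\le\beta$ and $H/\beta\le w\sqrt n$. Thus each of $\max M$ and $\max(-M)$ exceeds
$$\sqrt n\,\big(2.5\,w+2.2\,\sigma_p\sqrt u\big)<n\Delta/2$$
with probability at most $\alpha/T$.

Raise an alarm at the end of any block in which $\max_\pi\sum\xi_t(\pi)\ge n\Delta/2$. A union bound over blocks controls false alarms. A complete block lies in $(\nu,\nu+2n]$, and the improving policy has total gain at least $n\Delta$ on it. This proves (i).

**Step 3 (adaptation).** For $b\ge0$, define
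$$F(z)=\beta^{-1}\log\Big(1+\sum_\pi e^{\beta(z_\pi-b)}\Big),\qquad F_t(z)=\mathbb EF\big(z+a\sqrt{T-t}\,G\big).$$
These functions are stable. Let $S_t=\sum_{j\le t}\xi_j$. Deploy $\pi$ with probability $\partial_\pi F_t(S_{t-1})$, and give the remaining probability to $f$. By (2), the process $F_t(S_t)-\sum_{j\le t}\gamma_j(\pi_j)$ is a supermartingale. Since $F\ge0$ and $F(z)\ge z_\pi-b$,
$$\mathbb E\sum_{t\le\tau}\gamma_t(\pi_t)\ge-F_0(0),\qquad \mathrm{Reg}_T\le b+F_0(0). \tag{3}$$
For $b=0$, we have $F_0(0)\le aw\sqrt T+H/\beta$. This proves (ii), since $H/\beta\le\text{poly}$.

**Step 4 (the guard).** For $k\ge0$, the inequality $\log(1+e^y)\le(y+k)_++e^{-k}$ holds for all $y$. Take $k=\log(2/\beta)$ and
$$b=(H+k)/\beta+a\sqrt T\big(w+\sigma_p\sqrt{2\log T}\big).$$
By Fact A.1(a), for large $T$,
$$F_0(0)\le a\sqrt T\,\mathbb E\big(\max G-w-\sigma_p\sqrt{2\log T}\big)_++\tfrac12\le a\sigma_p/\sqrt T+\tfrac12\le1 .$$
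Now (3) gives (iii). ∎

### A.3 Construction of the hard streams

Fix an operator and $n$ consecutive rounds, renumbered $1,\dots,n$. Any earlier rounds are fair, and their record is $\mathcal F_0$. The construction has three parameters: a bounded deterministic *quota* $q(x)\ge q_0\ge1$, a ratio $L\ge0$, and a tolerance $\eta\in(0,1/2]$. Put
$$\omega=w(1/q),\qquad \beta=\frac{H}{\eta\omega},\qquad \kappa=\frac{\beta\sqrt H}{q_0},\qquad \varepsilon=C_0\,n\kappa^3,$$
where $C_0$ is a sufficiently big universal constant.

In every application, $1/\eta$ and $L$ are at most poly, $q_0\ge\eta nB$, and $\omega\ge\eta\mathcal W_B/\sqrt{3n}$. By (1),
$$\kappa\le\text{poly}/\sqrt n,\qquad \varepsilon\le\text{poly}/\sqrt n,\qquad \kappa/\omega\le\text{poly}. \tag{4}$$
We take $n$ large, so that $\kappa$, $\varepsilon$ and $\kappa\sqrt{\varepsilon(L+1)}/\omega$ are as small as needed.

**Step 1 (quotas).** Define
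$$N_t=\sum_{j\le t}p_j,\qquad D_t=\{x:N_t(x)>q(x)\},\qquad \chi_t=1-\mathbf 1_{D_t},\qquad U_t=\sum_{j\le t}p_j\chi_j\le q .$$
All four are $\mathcal F_{t-1}$-measurable. The exhausted sets $D_t$ increase from $D_0=D_1=\emptyset$. The visible field is
$$Z_t=\sum_{j\le t}\xi_j,\qquad \xi_t=A_t\,\chi_t(x_t)\,\Phi(x_t)c_t/q(x_t).$$

**Step 2 (Gaussian replacement).** Call $\varphi\ge0$ *regular* if its directional derivatives satisfy $|\partial_y^j\varphi|\le(C\beta\|y\|)^j\varphi$ for $j=1,2,3$. Each $s_\pi$ is regular, because the $j$th directional derivative of $\log s_\pi$ is $O((\beta\|y\|)^j)$. Translates and nonnegative mixtures of regular functions are regular. After enlarging $C$, so are products of at most four translated softmax coordinates.

For regular $\varphi$, define
$$\varphi_t(z)=\mathbb E\,\varphi\big(z+G[(q-U_t)/q^2]\big),$$
where only the Gaussian vector is averaged. Under $\mathbb P_\circ$, we claim that
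$$\mathbb E_\circ[\varphi_t(Z_t)\mid\mathcal F_{t-1}]=\varphi_{t-1}(Z_{t-1})\,(1+O(\kappa^3)), \tag{5}$$
$$\varphi_t(Z_t)=\varphi_{t-1}(Z_{t-1})\,(1+O(\kappa^2))+\langle\nabla\varphi_{t-1}(Z_{t-1}),\xi_t\rangle. \tag{6}$$

This is Lindeberg's replacement argument (see Chatterjee, 2006), with relative errors. Condition on $\mathcal F_{t-1}$ and let $\zeta=G[p_t\chi_t/q^2]$. Then $\varphi_{t-1}(z)=\mathbb E\varphi_t(z+\zeta)$. The vectors $\zeta$ and $\xi_t$ are centered and have the same covariance. Moreover, $\|\xi_t\|\le1/q_0$, and the coordinates of $\zeta$ have variance at most $1/q_0^2$. Hence, for $y\in\{\xi_t,\zeta\}$ and $j\le3$,
$$\mathbb E\big[(\beta\|y\|)^je^{C\beta\|y\|}\big]=O(\kappa^j).$$
Regularity gives $\varphi_t(z+y)\le e^{C\beta\|y\|}\varphi_t(z)$. A first-order expansion therefore yields $\varphi_{t-1}=\varphi_t\,(1+O(\kappa^2))$ everywhere. The second-order expansions in $\xi_t$ and $\zeta$ agree in expectation, which proves (5). For (6), replace $\varphi_t(Z_t)$ by $\varphi_{t-1}(Z_t)$ and expand about $Z_{t-1}$.

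Iterating (5) gives
$$\mathbb E_\circ[\varphi_n(Z_n)\mid\mathcal F_t]=e^{\pm\varepsilon}\varphi_t(Z_t). \tag{7}$$

**Step 3 (a reference law).** Define a law $\mathbf P$ as follows. Run the operator on the fair stream. Given $\mathcal F_n$, draw three independent objects:

- a completion $G[(q-U_n)/q^2]$, whose sum with $Z_n$ we call $\bar Z$;
- independent vectors $G[L\mathbf 1_E/q]$, one for each cell $E$ among the sets $D_t\setminus D_{t-1}$ and $\mathcal X\setminus D_n$;
- i.i.d. standard Gumbel variables $\Gamma_\pi$.

For a union $E$ of cells, let $h_E$ be the sum of the corresponding vectors. The hidden field $h=h_{\mathcal X}$ has the law of $G[L/q]$ and is independent of $(\mathcal F_n,\bar Z)$. Define the winner
$$\pi^*=\arg\max\big(\bar Z+h+\Gamma/\beta\big).$$
Given everything except $\Gamma$, its law is $s(\bar Z+h)$.

Put $\psi^\pi(z)=\mathbb E s_\pi(z+h)$ and $P_t(\pi)=\psi_t^\pi(Z_t)$. Then $\mathbf P(\pi^*=\pi\mid\mathcal F_n)=P_n(\pi)$, and (7) gives
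$$\mathbf P(\pi^*=\pi\mid\mathcal F_t)=e^{\pm\varepsilon}P_t(\pi). \tag{8}$$

**Step 4 (the streams).** For each $\pi$, define
$$\theta_t^\pi(x)=\frac{\chi_t(x)}{q(x)}\,\Phi(x)^\top\nabla\log\psi^\pi_{t-1}(Z_{t-1}).$$
Regularity gives $\langle\theta_t^\pi(x),c\rangle=O(\kappa)$ for every $c\in\{\pm1\}^d$. The stream $\mathbb Q^\pi$ draws $c_t=c$ with probability $2^{-d}(1+\langle\theta_t^\pi(x_t),c\rangle)$. This kernel has mean $\theta_t^\pi(x_t)$ and second moment $I$, and it depends only on the past record. It is therefore admissible. All gains under it are $O(\kappa)$, and the gain of $\pi$ itself is
$$g_t^\pi=\int\Phi_\pi\theta_t^\pi\,d\mu .$$

Let $\mathbf Q$ draw $\pi^*$ from the deterministic distribution $P_0$ and then run $\mathbb Q^{\pi^*}$. We compare $\mathbf Q$ and $\mathbf P$ on $(\pi^*,\mathcal F_n)$. Given $\pi^*=\pi$, put $d_t=A_t\langle\theta_t^\pi(x_t),c_t\rangle$. The record has likelihood ratio $\prod_t(1+d_t)$ with respect to $\mathbb P_\circ$. By (5) and (6),
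$$\frac{P_t(\pi)}{P_{t-1}(\pi)}=1+d_t+r_t,\qquad r_t=O(\kappa^2),\qquad \mathbb E_\circ[r_t\mid\mathcal F_{t-1}]=O(\kappa^3).$$
Under $\mathbb Q^\pi$, the conditional mean of $r_t/(1+d_t)$ equals $\mathbb E_\circ[r_t\mid\mathcal F_{t-1}]$. Using $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, and then Pinsker's inequality, we obtain
$$\mathrm{KL}(\mathbf Q\|\mathbf P)=-\sum_t\mathbb E_{\mathbf Q}\log\Big(1+\frac{r_t}{1+d_t}\Big)\le\varepsilon,\qquad \mathrm{TV}(\mathbf Q,\mathbf P)\le\sqrt\varepsilon. \tag{9}$$

**Step 5 (average gain).** Define
$$V_x(z)=\tfrac12\sum_{\pi,\pi'}s_\pi(z)s_{\pi'}(z)\,\|\pi(x)-\pi'(x)\|_2^2\in[0,1],\qquad v_x(z)=\mathbb EV_x(z+h).$$
Both $v_x$ and $v_x^2$ are regular. Since $\nabla s_\pi=\beta s_\pi(e_\pi-s)$,
$$\sum_\pi\Phi_\pi(x)\Phi(x)^\top\nabla s_\pi=\beta V_x. \tag{10}$$
Put $I_x=\mathbb EV_x(G[(L+1)/q])$ and
$$J=\beta\int\frac{I_x}{q(x)}\,d\mu,\qquad J_{\rm ex}=\beta\int\frac{\mathbb E_{\mathbf P}[\mathbf 1_{D_n}(x)\,v_x(\bar Z)]}{q(x)}\,d\mu .$$
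By Fact A.1(c) and (10), $(L+1)J=\mathbb E\langle s(G),G\rangle$ for $G=G[(L+1)/q]$. Hence
$$\sqrt{L+1}\,\omega-\eta\omega\le(L+1)J\le\sqrt{L+1}\,\omega. \tag{11}$$

The identities $\sum_\pi\psi^\pi\equiv1$ and (10) imply
$$\sum_\pi P_{t-1}(\pi)\theta_t^\pi=0,\qquad \sum_\pi P_{t-1}(\pi)g_t^\pi=\beta\int\frac{\chi_t}{q}\,(v_x)_{t-1}(Z_{t-1})\,d\mu .$$
By the first identity, (8) and (9), the operator's expected gain under $\mathbf Q$ is $O(\kappa\sqrt\varepsilon)$ per round. By (7) and $\chi_t\ge1-\mathbf 1_{D_n}$, the second expression has $\mathbb P_\circ$-mean at least $e^{-2\varepsilon}J-J_{\rm ex}$. Using (8) and (9) again, we conclude that some stream $\mathbb Q^\pi$ has
$$\mathrm{Reg}_n\ge n\big(e^{-2\varepsilon}J-J_{\rm ex}-C\kappa\sqrt\varepsilon\big). \tag{12}$$

### A.4 Proof of Theorem 2

**Step 1 (regret for outcome-oblivious audits).** Take $n=T$, $L=0$ and $q=N_n+\eta nB$. No feature is ever exhausted, so $J_{\rm ex}=0$. The design $q/((1+\eta)n)$ has rate at most $B$, and thus $\omega\ge\mathcal W_B/\sqrt{(1+\eta)n}$. With $\eta=\delta/4$, equations (4), (11) and (12) give $\mathrm{Reg}_T\ge(1-\delta)\mathcal W_B\sqrt T$.

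**Step 2 (parameters for adaptive audits).** From now on, suppose that the $n$ rounds contain at most $2Bn$ audits in expectation under $\mathbb P_\circ$. Set
$$\eta=10^{-3},\qquad q(x)=\frac{\mathbb E_\circ N_n(x)+nB}{\eta^2},\qquad q_0=\frac{nB}{\eta^2},\qquad L=C_1\ell .$$
The design $\eta^2q/(3n)$ has rate at most $B$. Together with (1) and Markov's inequality, this gives
$$\omega\ge\frac{\eta\mathcal W_B}{\sqrt{3n}},\qquad \omega^2q_0\ge\frac{\rho^2}{27},\qquad \mathbb P_\circ(x\in D_n)\le\eta^2\ \text{ for every }x. \tag{13}$$
We have $\ell\ge1$ and $H/\rho^2\le e^{2\ell}$. We can therefore choose the universal constant $C_1$ so that $L\ge25/\eta^2$ and so that $e^{-L}L(H+L)/\rho^2$ is below any prescribed universal constant.

**Step 3 (exhausted features carry little gain).** Apply Fact A.2 with $r^2=1/(L+1)$. Since $0\le V_x\le1$,
$$\big\|v_x(G[1/q])\big\|_{L^2}\le I_x^{(L+1)/(L+2)}\le e\,I_x+e^{-L}.$$
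The last inequality follows by considering whether $I_x\ge e^{-(L+2)}$. Cauchy–Schwarz, (13), and (7) applied to $v_x^2$ now give
$$\mathbb E_{\mathbf P}[\mathbf 1_{D_n}(x)v_x(\bar Z)]\le\eta\,e^{\varepsilon/2}\big(eI_x+e^{-L}\big).$$
This holds however $D_n$ depends on the observed costs. Integrate it, using $J\le\omega/\sqrt L$ and $\eta\beta/q_0\le27H\omega/\rho^2$, to obtain
$$J_{\rm ex}\le3\eta J+54He^{-L}\omega/\rho^2\le4\eta\,\omega/\sqrt L. \tag{14}$$
With $n=T$, equations (11), (12) and (14) yield $\mathrm{Reg}_T\ge T\omega/(2\sqrt L)$. By (13), this proves part (ii).

It remains to keep the gain high in every round. We prove the following statement.

> **Claim.** There is a mixture of streams, each $(\eta\omega/\sqrt L)$-improvable from round $1$ on, under which the law of $\mathcal F_n$ is within total variation $0.1$ of its law under $\mathbb P_\circ$.

Let $\sigma^2=\max_\pi\int\|\Phi_\pi\|_2^2/q\,d\mu$.

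**Step 4 (the case $\sigma>\eta\omega/\sqrt L$).** Let $\pi$ attain this maximum. Use the i.i.d. stream with kernel $2^{-d}(1+\langle\theta(x),c\rangle)$, where $\theta=\Phi_\pi^\top/(\sigma q)$. By (4), $\|\theta(x)\|_1\le1/2$. The gain of $\pi$ is $\sigma$ in every round. By the chain rule, the divergence of the fair record from this record is at most
$$\int\mathbb E_\circ N_n(x)\,\|\theta(x)\|_2^2\,d\mu\le\eta^2 .$$
This proves the claim in this case. From now on, assume $\sigma\le\eta\omega/\sqrt L$.

**Step 5 (the gain as a conditional mean).** Let $E_t=\mathcal X\setminus D_t$. Given $\mathcal F_{t-1}$, let $G'=G[(q-U_{t-1})/q^2]$ be independent of the hidden field. Fact A.1(c) gives
$$L\,g_t^\pi=\frac{\mathbb E\big[h_{E_t}(\pi)\,s_\pi(Z_{t-1}+G'+h)\mid\mathcal F_{t-1}\big]}{\mathbb E\big[s_\pi(Z_{t-1}+G'+h)\mid\mathcal F_{t-1}\big]} .$$
The conditional law of $(h,h_{E_t})$ given $(\mathcal F_n,\bar Z)$ depends only on $D_t$. This pair is therefore independent of $\bar Z$ given $\mathcal F_{t-1}$. For each fixed $h$, apply (7) to $z\mapsto s_\pi(z+h)$. By Bayes' formula, $Lg_t^{\pi^*}$ is the mean of $h_{E_t}(\pi^*)$ under a law whose density with respect to $\mathbf P(\cdot\mid\pi^*,\mathcal F_{t-1})$ is at most $e^{2\varepsilon}\le2$.

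Put $m=\sqrt L\,\omega=\mathbb E\max h$ and $Y=\max_{t\le n}\big(m/2-h_{E_t}(\pi^*)\big)_+$. Then
$$L\,g_t^{\pi^*}\ge m/2-2\,\mathbb E_{\mathbf P}[Y\mid\pi^*,\mathcal F_{t-1}]. \tag{15}$$
We bound the mean of $Y$ through
$$Y\le\big(m/2-h(\pi^*)\big)_++\max_{0\le t\le n}h_{D_t}(\pi^*). \tag{16}$$

**Step 6 (the first term of (16)).** Let $R=\max(\bar Z+h)-(\bar Z+h)(\pi^*)\ge0$. Its mean is at most $H/\beta=\eta\omega$, and
$$h(\pi^*)\ge\max h-(\max\bar Z-\min\bar Z)-R .$$
The function $\beta^{-1}+\operatorname{lse}(z)+\operatorname{lse}(-z)$ is regular and dominates $\max z-\min z$. By (7),
$$\mathbb E(\max\bar Z-\min\bar Z)\le e^\varepsilon(2\omega+3H/\beta)\le3\omega .$$
Fact A.1(a) gives $\mathbb E|\max h-m|\le\sqrt L\,\sigma\le\omega$. The first term of (16) therefore has mean at most $5\omega\le\eta m$.

**Step 7 (the second term of (16)).** Condition on $\mathcal F_n$. Let the *anchor* $t'$ of $t$ be the first index with $\lfloor e^L\mu(D_{t'})\rfloor=\lfloor e^L\mu(D_t)\rfloor$. There are at most $e^{L+1}$ anchors, and $\mu(D_t\setminus D_{t'})\le e^{-L}$. Decompose
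$$h_{D_t}(\pi^*)=h_{D_n}(\pi^*)-h_{D_n\setminus D_{t'}}(\pi^*)+h_{D_t\setminus D_{t'}}(\pi^*).$$

(a) By Fact A.1(c), (10) and (14), the first summand has unconditional mean $LJ_{\rm ex}\le4\eta m$.

(b) For $E=D_n\setminus D_{t'}$, let $\pi^E$ maximize $\bar Z+h-h_E+\Gamma/\beta$. Adding the optimality inequalities for $\pi^*$ and $\pi^E$ gives $-h_E(\pi^*)\le-h_E(\pi^E)$. The policy $\pi^E$ is independent of $h_E$, so the right side is centered and sub-Gaussian with proxy $L\sigma^2$. Its maximum over anchors has mean at most $\sqrt{2L\sigma^2(L+1)}\le2\eta m$.

(c) For each anchor and each fixed $\pi$, the sequence $h_{D_t\setminus D_{t'}}(\pi)$ is a Gaussian random walk with total variance at most $Le^{-L}/q_0$. By Fact A.1(b) and (13), the maximum over anchors, policies and times has mean at most
$$C\sqrt{Le^{-L}(H+L)/q_0}\le Cm\sqrt{27e^{-L}(H+L)/\rho^2}\le\eta m .$$

Together with Step 6, these bounds give $\mathbb E_{\mathbf P}Y\le8\eta m$.

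**Step 8 (proof of the claim).** By Doob's inequality, the martingale in (15) stays at most $m/8$ with $\mathbf P$-probability at least $1-64\eta$. On that event,
$$g_t^{\pi^*}\ge g_*:=\omega/(4\sqrt L)\qquad\text{for all }t\le n .$$
By (9), this inequality holds with $\mathbf Q$-probability at least $1-64\eta-\sqrt\varepsilon$.

We now modify the streams so that it holds surely. The first-round kernel of $\mathbb Q^\pi$ is deterministic, since $Z_0=0$ and $D_1=\emptyset$. If $g_1^\pi\ge g_*$, switch permanently to that kernel at the first $t$ with $g_t^\pi<g_*$, or after round $n$. This is allowed because $g_t^\pi$ is $\mathcal F_{t-1}$-measurable. If $g_1^\pi<g_*$, replace $\mathbb Q^\pi$ by any stream of the former kind. One exists because the event above has positive probability.

Every modified stream is $g_*$-improvable, and $g_*\ge\eta\omega/\sqrt L$. The modification changes the law of the record by at most $64\eta+\sqrt\varepsilon$. Under $\mathbf P$, the record is fair. The total variation distance from the fair record is thus at most $64\eta+2\sqrt\varepsilon\le0.1$, which proves the claim.

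**Step 9 (the delay bound).** Let $n$ be as in part (i). It is large when $1/\Delta$ is, by (1). Among the $\lfloor T/n\rfloor\ge T/(2n)$ consecutive blocks of length $n$, one has at most $2Bn$ expected audits under $\mathbb P_\circ$. Let it be $(\nu,\nu+n]$, and apply the claim to it. By (13), the gap is at least $\eta^2\mathcal W_B/\sqrt{3Ln}$, which is at least $\Delta$ for small enough $c$.

Under the mixture, $\mathbb P(\tau\le\nu+n)\le\alpha+0.1$. Some stream in the mixture satisfies the same inequality, which proves (i).

For outcome-oblivious audits, $N_n\le q$ holds surely, so every $D_t$ is empty. Steps 3 and 7 are then unnecessary, and the argument applies with the constant $L=25/\eta^2$. This completes (iii). ∎

### A.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Here $\rho=1/N$, so $\ell\asymp\log N$. The nonzero coordinates of $G[1/p]$ are independent with variances $1/(Np_i)$. At least half of the contexts have $p_i\le2B$. Hence $\mathcal W_B\ge c\sqrt{\log N/(NB)}$.

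Run the algorithm of Fact A.3 on the $N+1$ policies, deploy a draw from $a_t$, and audit with $p_t(i)=NBa_{t,i}\le1$. The audit rate is at most $B$. Give $f$ the loss $1/2$, and give singleton $i$ the loss
$$l_{t,i}=\frac{A_t\mathbf 1\{x_t=i\}(1+c_t)}{2Ba_{t,i}} .$$
For every policy, the conditional mean of its loss is $(1-N\gamma_t(\pi))/2$. The conditional second moments are at most $1/(Ba_{t,i})$. Taking expectations in Fact A.3 and optimizing the step gives $\frac N2\mathrm{Reg}_T\le C\sqrt{NT/B}$. Thus $\mathrm{Reg}_T\le C\sqrt{T/(NB)}$, as required. ∎

**Proof of Proposition 2.** Rank the contexts uniformly at random. Audit the context of rank $i$ with probability $NB/(2i^2)$, so that it is audited at rate $b_i=B/(2i^2)$ per round. The total rate is at most $B$.

Use blocks of $n=\lceil C\log(NT/\alpha)/(B\Delta^2)\rceil$ rounds. In each block, estimate the mean of $-c_t$ at rank $i$ by its audited sum divided by $nb_i$. Raise an alarm if this estimate is at least $i\Delta/8$ for some $i$.

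Since $i\Delta\le1$, Bernstein's inequality for martingales bounds the probability of a deviation of at least $i\Delta/8$ by $2e^{-cnB\Delta^2}$. With probability at least $1-\alpha$, no such deviation occurs at any rank in any block. On a null stream, the conditional mean of $-c_t$ is nonpositive at every context, so this controls false alarms.

After the onset, let $\vartheta(x)=\mathbb E[-c_t\mid x_t=x]$, so that $\sum_x\vartheta(x)_+\ge N\Delta$. It suffices that, for some $i$, the context of rank $i$ has $\vartheta\ge i\Delta/4$. Let $k_i$ count the contexts with $\vartheta\ge i\Delta/4$. If $k_N\ge1$, success is certain. Otherwise,
$$\sum_{i\le N}k_i=\sum_x\big\lfloor4\vartheta(x)_+/\Delta\big\rfloor\ge3N .$$
Reveal the ranks in increasing order. If the first $i-1$ ranks have failed, all $k_i$ of these contexts remain available, so rank $i$ succeeds with probability at least $k_i/N$. All ranks fail with probability at most $e^{-3}<0.05$. ∎
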